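\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ml}{\theta_{ML}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimum dual divergence estimators and maximum likelihood: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the minimum dual $\varphi$-divergence estimator is the MLE, in every regular exponential family and for every sample, if and only if $\varphi'(x)\le c\log x\le x\varphi'(x)-\varphi(x)$ for some constant $c$. This corrects and sharpens a theorem of Broniatowski, which asserts the coincidence for all differentiable divergences. For each given family we also find the exact set of power divergences which produce the MLE. Unless the family is saturated, their indices form the interval $[-1/(R-1),1]$, where $R$ is a maximal ratio of variances. The coincidence extends to some models which are not exponential, among them mixtures with known components.
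\end{abstract}

\section{Introduction}

\subsection{Context and scope}

The dual form of a $\varphi$-divergence, due to Liese and Vajda \cite{LV} and to Broniatowski and Keziou \cite{BK06}, leads to a min-max estimator which is computed directly from the empirical measure. Its asymptotic theory is given in \cite{BK09}; see also \cite{BV}, and \cite{FVK} for simulations in the normal model. The main theorem of Broniatowski \cite[Theorem 6]{B} states that in an exponential family with finite divergences this estimator is the maximum likelihood estimator (MLE), for every differentiable $\varphi$ satisfying a mild growth condition (RC). The statement is used in this form by Al Mohamad \cite{AM}.

In that generality it is false, as a normal sample of size three shows (Section 2). The argument in \cite{B} examines two derivatives at one point, so it gives no global maximum. Moreover its second derivative treats the empirical covariance as if it were that of the model.

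This note determines when the coincidence does hold. Theorem \ref{thA} characterizes the divergences which produce the MLE in all exponential families. Its positive half needs neither (RC) nor a finiteness assumption, and includes uniqueness of the minimizer. Theorem \ref{thB} fixes an arbitrary family and finds all the power divergences which produce the MLE in it. It follows that the conclusion of \cite{B} holds for all divergences only in saturated multinomial models. Theorem \ref{thC} goes beyond exponential families. All these statements are exact and hold at every sample size.

Two ideas from other fields are related to the proofs. Liu, Bousquet and Chaudhuri \cite{LBC} showed that a dual criterion restricted to affine test functions vanishes when moments match. The test functions here are not affine, and our condition is what allows them to be compared with affine ones. The passage from covariance bounds on all exponential tilts to a bound on a Laplace transform, used in Lemma \ref{comp}, is familiar from the work on entropic independence and entropic stability \cite{AJKPV,CE}.

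\subsection{Notation}

Throughout, $\varphi:(0,\infty)\to[0,\infty)$ is differentiable and strictly convex with $\varphi(1)=0$, and $\varphi^{\#}(x):=x\varphi'(x)-\varphi(x)$. We write $Q\psi$ for $\int\psi\,dQ$. In a model $\{P_\theta,\theta\in\Theta\}$ with positive densities $p_\theta$, the divergence is
\[
\phi(\theta,\alpha):=\int\varphi(p_\theta/p_\alpha)\,dP_\alpha .
\]

In an exponential family the criteria below depend on the data only through the canonical statistic, which we therefore take as the observation. Thus
\[
p_\theta(x)=\exp\{\theta\cdot x-C(\theta)\}
\]
with respect to a measure $\lambda$ on $\R^d$ whose support $S$ lies in no hyperplane. The family is regular: $\mathcal N:=\{C<\infty\}$ is open and nonempty. Let $\mu(\theta)$ and $V(\theta)$ be the mean and the covariance matrix of $P_\theta$. We use the classical fact that $\mu$ is a smooth bijection, with smooth inverse, from $\mathcal N$ onto the interior of the convex hull of $S$ \cite[Chapter 3]{Br}.

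As in \cite{B}, the parameter set $\Theta$ is an open subset of $\mathcal N$. A sample is any finite sequence $X_1,\dots,X_n$ in $S$, with empirical measure $P_n$, mean $\bar X$ and covariance matrix $V_n$. The MLE $\ml$ exists when $\bar X\in\mu(\Theta)$, and it is then the only solution of $\mu(\theta)=\bar X$.

\subsection{Examples of $\varphi$-divergences}

The relevant condition on $\varphi$ is
\begin{equation}
\text{for some constant $c$,}\qquad \varphi'(x)\le c\log x\le\varphi^{\#}(x)\quad\text{for all }x>0. \tag{L}
\end{equation}
Necessarily $c>0$. The power divergences \cite{RC} are given by
\[
\varphi_\gamma(x):=\frac{x^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)},\qquad
\varphi_\gamma'(x)=\frac{x^{\gamma-1}-1}{\gamma-1},\qquad
\varphi_\gamma^{\#}(x)=\frac{x^\gamma-1}{\gamma},
\]
with limits taken at $\gamma=0,1$. Letting $x\to1$ in (L) forces $c=1$, and $(x^r-1)/r$ is strictly increasing in $r$ for $x\neq1$. So $\varphi_\gamma$ satisfies (L) if and only if $0\le\gamma\le1$. This includes both Kullback--Leibler divergences and the Hellinger divergence, and excludes the $\chi^2$ divergences of Pearson ($\gamma=2$) and Neyman ($\gamma=-1$).

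Condition (L) is stable under sums, so the Jeffreys divergence satisfies it. For the Jensen--Shannon divergence,
\begin{equation}\label{JS}
\varphi'(x)=\log\frac{2x}{1+x},\qquad \varphi^{\#}(x)=\log\frac{1+x}{2},
\end{equation}
and (L) with $c=1/2$ is the inequality between the harmonic, geometric and arithmetic means. Le Cam's divergence $(x-1)^2/(x+1)$ does not satisfy (L), because its $\varphi^{\#}$ is bounded.

\section{The dual criterion and its plug in estimator}

Put $f(u):=\varphi'(e^u)$, $g(u):=\varphi^{\#}(e^u)$ and $U:=\log(p_\theta/p_\alpha)$. Let $\mathcal F_\theta$ be the set of $\alpha\in\Theta$ such that $\phi(\theta,\alpha)$ is finite and $f(U)$ is $P_\theta$-integrable. Under (RC) the second requirement follows from the first \cite[Lemma 1]{B}. Define
\[
M_n(\theta,\alpha):=P_\theta f(U)-P_n\,g(U),\qquad
D_n(\theta):=\sup_{\alpha\in\mathcal F_\theta}M_n(\theta,\alpha).
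\]
A minimum dual divergence estimator is a minimizer of $D_n$ on $\Theta$. Since $M_n(\theta,\theta)=0$, we have $D_n\ge0$. We say that $\varphi$ \emph{reproduces the MLE} in a model if, for every sample such that $\ml$ exists, $\ml$ is the unique minimizer of $D_n$ and $D_n(\ml)=0$.

Here is the counterexample announced above. Take $P_\theta=N(\theta,1)$ with $\Theta=\R$, and $\varphi=\varphi_{-1}$. All the hypotheses of \cite[Theorem 6]{B} hold, and
\[
M_n(\theta,\theta+t)=\frac1n\sum_{i=1}^n e^{t(X_i-\theta)-t^2/2}-\frac{e^{t^2}+1}{2}.
\]
The sample $(-2,-2,4)$ has $\ml=0$. As $|X_i-1|=3$ for each $i$,
\[
D_n(1)\le e^{9/2}-1<90,\qquad D_n(0)\ge M_n(0,2)\ge\frac{e^6}{3}-\frac{e^4+1}{2}>106 .
\]
So the MLE does not minimize $D_n$.

We record some properties of $f$ and $g$. Both are continuous, strictly increasing and zero at $0$. Integration by parts gives $dg=e^u\,df$ as Stieltjes measures. Hence
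\begin{equation}\label{h}
h(u):=g(u)-f(u)=\int_0^u(e^s-1)\,df(s)
\end{equation}
is nonnegative, strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. In the same way, for $a,b>0$ the function $af-bg$ increases up to $u=\log(a/b)$ and decreases afterwards. In particular
\begin{equation}\label{tan}
af(u)-bg(u)\le b\,\varphi(a/b),
\end{equation}
which is the tangent inequality behind the dual form \cite{LV}. Also, $af-bg$ extends to a continuous map from $[-\infty,\infty]$ to $[-\infty,\infty)$.

\section{Minimum divergence estimators in all exponential families}

This section is devoted to the following result.

\begin{theorem}\label{thA}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\varphi$ satisfies (L).
\item[(ii)] $\varphi$ reproduces the MLE in every regular exponential family, for every open $\Theta\subset\mathcal N$.
\item[(iii)] In every exponential family with $d=1$, $\Theta=\R$ and at most five support points, $\ml$ is a minimizer of $D_n$ whenever it exists.
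\end{enumerate}
Under (L), moreover, $\mathcal F_\theta=\Theta$ for all $\theta$.
\end{theorem}

Clearly (ii) implies (iii). We prove that (i) implies (ii), and then that (iii) implies (i).

\subsection{Sufficiency of (L)}

Since $e^uf(u)-g(u)=\varphi(e^u)\ge0$, condition (L) extends to
\begin{equation}\label{chain}
cue^{-u}\le f(u)\le cu\le g(u)\le cue^{u}.
\end{equation}
The function $U$ is affine in $x$, hence integrable under $P_\theta$ and $P_\alpha$. By (\ref{chain}),
\[
|f(U)|\le c|U|(1+e^{-U}),\qquad \varphi(e^U)\le cU(e^U-1).
\]
The first bound is $P_\theta$-integrable and the second is $P_\alpha$-integrable, so $\mathcal F_\theta=\Theta$.

The two inner inequalities in (\ref{chain}) give
\begin{equation}\label{up}
M_n(\theta,\alpha)\le c\,(P_\theta U-P_nU)=c\,(\alpha-\theta)\cdot(\bar X-\mu(\theta)),
\end{equation}
whence $D_n(\ml)=0$. The two outer ones give $M_n(\theta,\alpha)\ge c\{P_\alpha U-P_n(Ue^U)\}$. For $\alpha=\theta+sv$ we have $U(x)=-s\,v\cdot(x-\mu(\theta))+O(s^2)$ and $P_\alpha U=O(s^2)$, so that
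\begin{equation}\label{low}
M_n(\theta,\theta+sv)\ge cs\,v\cdot(\bar X-\mu(\theta))+O(s^2).
\end{equation}
If $\theta\ne\ml$, the choice $v=\bar X-\mu(\theta)$ with small $s>0$ shows that $D_n(\theta)>0$. This proves (ii).

\begin{remark}
The same proof applies to any convex $\Theta\subset\mathcal N$, even if the constrained MLE lies on its boundary, as happens under order restrictions. Indeed the right side of (\ref{up}) is then nonpositive at $\theta=\ml$, and one takes $v=\ml-\theta$ in (\ref{low}).
\end{remark}

\subsection{Necessity of (L)}

It is not enough to make $D_n(\ml)$ positive: we must show that the minimizer moves. We first reduce this to an asymmetry between two suprema, using families which put almost all their mass on one point.

Call \emph{pair} a couple $w=(a,b)$ of nonnegative functions on $\R\setminus\{0\}$, with the same finite nonempty support $E$, such that
\begin{equation}\label{bal}
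\sum_x x\,a(x)=\sum_x x\,b(x).
\end{equation}
Sums and positive multiples of pairs are pairs. Define
\[
m_w(t):=\sum_{x\in E}\{a(x)f(tx)-b(x)g(tx)\},\qquad \Delta^{\pm}(w):=\sup_{\pm t\ge0}m_w(t).
\]
Both suprema are nonnegative, and they are finite by (\ref{tan}).

\begin{lemma}\label{red}
If $\Delta^+(w)\ne\Delta^-(w)$, there are an exponential family with support $E\cup\{0\}$ and $\Theta=\R$, and a sample, such that $\ml$ exists and does not minimize $D_n$.
\end{lemma}

\begin{proof}
Reflecting $E$ exchanges the two suprema, so assume $\Delta^+>\Delta^-$. For $\tau<0$ put
\[
k_x(u):=a(x)e^{\tau x}f(u)-b(x)g(u),\qquad \Delta_\tau:=\sup_{t\in\R}\sum_{x\in E}k_x(tx).
\]
We claim that $\Delta_\tau<\Delta^+$ when $\tau$ is close to $0$. The supremum over $t\le0$ is a finite convex function of the positive vector $(a(x)e^{\tau x})_{x\in E}$. It is therefore continuous, and tends to $\Delta^-$ as $\tau\to0$. For $t\ge0$, the difference
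\[
\sum_xk_x(tx)-m_w(t)=\sum_xa(x)(e^{\tau x}-1)f(tx)
\]
vanishes at $t=0$ and is strictly decreasing in $t$. Since $m_w\le\Delta^+/2$ near $0$, the supremum over $t\ge0$ is less than $\Delta^+$. This proves the claim, and we fix such a $\tau$.

For small $\eps>0$ let $p_\eps:=1-\eps\sum_xa(x)e^{\tau x}$ and $q_\eps:=1-\eps\sum_xb(x)$. Define a family and a law $Q$ on $E\cup\{0\}$ by
\[
P_\theta(x)=\frac{\eps a(x)e^{\theta x}}{Z(\theta)},\quad Q(x)=\eps b(x)\quad(x\in E),\qquad
P_\theta(0)=\frac{p_\eps}{Z(\theta)},\quad Q(0)=q_\eps .
\]
The normalizing constant satisfies $Z(\tau)=1$, and $Z=1+O(\eps)$ locally uniformly. Write $M_Q$ and $D_Q$ for the criteria with $Q$ in place of $P_n$. The likelihood equation reads
\[
\sum_x x\,a(x)e^{\theta x}=Z(\theta)\sum_x x\,b(x).
\]
Its left side is strictly increasing in $\theta$, so by (\ref{bal}) its root $\theta_\eps$ tends to $0$ with $\eps$.

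Fix $t$ and take $(\theta,\alpha)=(\theta_\eps,\theta_\eps-t)$. Then $U(x)=tx+r$ with $r=O(\eps)$. The points of $E$ contribute $\eps m_w(t)+o(\eps)$ to $M_Q$. The point $0$ contributes $O(\eps)f(r)-q_\eps h(r)$, which is $o(\eps)$ because $f(r)\to0$ and $h(r)\le|e^r-1|\,|f(r)|$ by (\ref{h}). Thus
\begin{equation}\label{lim1}
\eps^{-1}M_Q(\theta_\eps,\theta_\eps-t)\longrightarrow m_w(t).
\end{equation}

Next, for arbitrary $\alpha$, put $t=\tau-\alpha$ and $r=\log Z(\alpha)$. Then
\[
M_Q(\tau,\alpha)=\eps\sum_xk_x(tx+r)+\{p_\eps f(r)-q_\eps g(r)\}.
\]
By (\ref{tan}) the sum is bounded above by a constant, and the term in braces is at most $q_\eps\varphi(p_\eps/q_\eps)$. The latter is $o(\eps)$ because $\varphi(1)=\varphi'(1)=0$. Fix $\delta>0$. For small $\eps$ and $|r|\ge\delta$, unimodality bounds the term in braces by the larger of its values at $\pm\delta$. These values tend to $-h(\pm\delta)<0$, so such $\alpha$ give $M_Q(\tau,\alpha)<0$. Consequently
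\[
\limsup_{\eps\to0}\eps^{-1}D_Q(\tau)\le\sup_{t\in\R,\ |r|\le\delta}\ \sum_xk_x(tx+r).
\]
The last sum extends to a continuous map from the compact set $[-\infty,\infty]\times[-1,1]$ to $[-\infty,\infty)$. Hence the right side tends to $\Delta_\tau$ as $\delta\to0$.

Choose $t$ with $m_w(t)>\Delta_\tau$. By (\ref{lim1}), for some small $\eps$,
\[
D_Q(\tau)<M_Q(\theta_\eps,\theta_\eps-t).
\]
Keep the family fixed and let $Q$ vary in the open simplex. The left side is finite by (\ref{tan}) and convex, hence continuous. The right side is continuous too, since the root of the likelihood equation is. So $Q$ can be replaced by a law with rational weights, that is, by an empirical measure. This gives $D_n(\tau)<D_n(\ml)$.
\end{proof}

\begin{lemma}\label{asym}
If (L) fails, some pair with at most four support points has $\Delta^+\ne\Delta^-$.
\end{lemma}

\begin{proof}
Suppose that (L) fails and that $\Delta^+=\Delta^-$ for all such pairs.

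\emph{Step 1: $h$ is unbounded.} By (\ref{h}) and $dg=e^u\,df$,
\[
h(u)\ge(1-e^{-1})\{g(u)-g(1)\},\qquad h(-u)\ge(1-e^{-1})\{f(-1)-f(-u)\}
\]
for $u\ge1$. As $f\le g$, a bounded $h$ would make $f$ and $g$ bounded. For $0<\eta<1$ consider then the pair $a(\eta)=1+1/\eta$, $b(\eta)=1$, $a(1)=1$, $b(1)=2$, for which
\[
m_w(t)=f(t\eta)/\eta-h(t\eta)-h(t)-g(t).
\]
We would have $\Delta^-\le\sup|g|$, whereas $\Delta^+\ge m_w(1/\eta)\to\infty$ as $\eta\to0$. This is a contradiction.

\emph{Step 2: a pair with $m_w(1)>0$.} Condition (L) asks for a number $c$ with the following lower and upper bounds:
\[
\begin{array}{lll}
\text{lower bounds:}& f(x)/x\ \ (x>0),& g(x)/x\ \ (x<0);\\[2pt]
\text{upper bounds:}& f(y)/y\ \ (y<0),& g(y)/y\ \ (y>0).
\end{array}
\]
Since (L) fails, a lower bound at some $x$ exceeds an upper bound at some $y$. Put the weight $1/|x|$ at $x$ and the weight $1/|y|$ at $y$, each in $a$ if its bound involves $f$ and in $b$ if it involves $g$. Then (\ref{bal}) holds, and $m_w(1)$ is the lower bound minus the upper bound, which is positive. Adding the same small weight to $a$ and $b$ at $x$, $-x$ and $y$ gives a pair $w$ with at most three support points and $m_w(1)>0$.

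By (\ref{tan}), $m_w(t)\le K-\eta\{h(tx)+h(-tx)\}$ for some constants $K,\eta>0$. So $m_w(t)\to-\infty$ as $|t|\to\infty$, by Step 1, and both suprema are attained.

\emph{Step 3: unique maximizers.} Adding a weight $s>0$ to both $a(x)$ and $b(x)$ changes $m_w(t)$ into $m_w(t)-s\,h(tx)$. The two suprema are convex in $s$. Choose $s$ at which both are differentiable, and small enough to keep $m_w(1)>0$. At each maximizer $t$, the number $-h(tx)$ is the derivative of the corresponding supremum. Since $h$ is strictly monotone on each half-line, each supremum has a single maximizer. Call the new pair $w$ again, and the maximizers $t_\pm$. As $\Delta^+=\Delta^->0$, we have $t_-<0<t_+$.

\emph{Step 4: rigidity.} Let $z\notin\{0,x\}$ and let $\tilde w$ be any pair with support $\{x,z\}$. The function $m_{\tilde w}$ is continuous and bounded above. Therefore, as $s\downarrow0$, the maximizers of $m_w+s\,m_{\tilde w}$ on the two half-lines tend to $t_\pm$, and
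\[
\Delta^\pm(w+s\tilde w)=\Delta^\pm(w)+s\,m_{\tilde w}(t_\pm)+o(s).
\]
The pair $w+s\tilde w$ has at most four support points, so $m_{\tilde w}(t_+)-m_{\tilde w}(t_-)=0$. This expression is a linear form in the four weights of $\tilde w$, and it vanishes on a nonempty open subset of the hyperplane (\ref{bal}). It is thus a multiple of the form defining that hyperplane. The multiple $k$ is determined by the coefficients at $x$, so it does not depend on $z$. We obtain
\[
f(t_+z)-f(t_-z)=g(t_+z)-g(t_-z)=kz\qquad\text{for all }z\in\R .
\]
With $\rho=t_-/t_+<0$ this gives $h(u)=h(\rho u)=h(\rho^2u)$, hence $\rho=-1$. So, for some constant $c$,
\[
f(u)-f(-u)=g(u)-g(-u)=2cu .
\]
Let $\nu=df$, which has no atoms, and let $\check\nu$ be its reflection. The last display says that
\[
\nu+\check\nu=2c\,du,\qquad e^u\nu+e^{-u}\check\nu=2c\,du .
\]
Solving, $\nu=2c\,du/(1+e^u)$. Thus $\varphi$ is a positive multiple of the Jensen--Shannon function (\ref{JS}), which satisfies (L). This is a contradiction.
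\end{proof}

Lemmas \ref{red} and \ref{asym} show that (iii) implies (i), which completes the proof of Theorem \ref{thA}.

\section{Power divergences in a given exponential family}

A divergence which violates (L) may still reproduce the MLE in a particular family. We now fix $\lambda$ and find all the power divergences which do.

Call the family \emph{saturated} if $S$ has exactly $d+1$ points. Let $\mathcal Q_\theta$ be the set of finitely supported laws on $S$ with mean $\mu(\theta)$. Since $\mu(\theta)$ is interior to the convex hull of $S$, every finite subset of $S$ lies in the support of some $Q\in\mathcal Q_\theta$. With $V_Q$ the covariance matrix of $Q$, define
\[
R:=\sup\left\{\frac{v^\top V_Q\,v}{v^\top V(\theta)\,v}\ :\ \theta\in\mathcal N,\ Q\in\mathcal Q_\theta,\ v\ne0\right\}.
\]
This is the largest overdispersion that a sample can show relative to its fitted distribution.

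\begin{theorem}\label{thB}
In a saturated family every $\varphi$ reproduces the MLE. In any other regular exponential family $1<R\le\infty$, and the following statements on $\varphi=\varphi_\gamma$ are equivalent.
\begin{enumerate}
\item[(a)] $-1/(R-1)\le\gamma\le1$, where $1/\infty=0$.
\item[(b)] $\varphi_\gamma$ reproduces the MLE for every open $\Theta\subset\mathcal N$.
\item[(c)] For every open convex $\Theta\subset\mathcal N$ such that $\phi$ is finite on $\Theta\times\Theta$, $\ml$ is a minimizer of $D_n$ whenever it exists.
\item[(d)] For $\Theta=\mathcal N$, $D_n(\ml)=0$ whenever $\ml$ exists.
\end{enumerate}
\end{theorem}

For fixed $\theta$ and any law $Q$ put $\Lambda_Q(t):=\log\int e^{t\cdot(x-\mu(\theta))}\,dQ(x)$, and let $\Lambda:=\Lambda_{P_\theta}$. The next lemma turns the bound on variances into a global inequality.

\begin{lemma}\label{comp}
If $R\le\rho<\infty$ and $Q\in\mathcal Q_\theta$, then $\rho\,\Lambda_Q(t)\le\Lambda(\rho t)$ for all $t\in\R^d$.
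\end{lemma}

\begin{proof}
Mixing $Q$ with a small multiple of another element of $\mathcal Q_\theta$ and passing to the limit, we may assume that its support lies in no hyperplane. Let $G$ be the interior of the convex hull of this support, translated by $-\mu(\theta)$. It is convex and contains $0$.

The Legendre transforms $I$ of $\Lambda$ and $I_Q$ of $\Lambda_Q$ are smooth on $G$, and vanish at $0$ together with their gradients. Their Hessians at $y\in G$ are the inverse covariance matrices of the exponential tilts of $P_\theta$ and of $Q$ with mean $\mu(\theta)+y$. The tilt of $Q$ is again finitely supported in $S$, so the definition of $R$ gives $\nabla^2I\preceq\rho\nabla^2I_Q$ on $G$. Integrating along segments from $0$ yields $I\le\rho I_Q$ on $G$. For $y=\nabla\Lambda_Q(t)\in G$ we conclude that
\[
\rho\Lambda_Q(t)=\rho\,t\cdot y-\rho I_Q(y)\le\rho\,t\cdot y-I(y)\le\Lambda(\rho t).\qedhere
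\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}]
In a saturated family $P_n=P_{\ml}$. Hence $M_n(\ml,\alpha)=-P_nh(U)\le0$, while $M_n(\theta,\ml)=\phi(\theta,\ml)>0$ for $\theta\ne\ml$. Assume from now on that $S$ has at least $d+2$ points.

\emph{Step 1: a degenerate sample.} Take affinely independent $x_0,\dots,x_d$ in $S$ and another point $y=\sum_i c_ix_i$ of $S$, with $\sum_ic_i=1$. If some $c_i<0$, the hyperplane through the $x_j$, $j\ne i$, strictly separates $x_i$ from $y$. Otherwise two coefficients, say $c_0$ and $c_1$, are positive, and the hyperplane through $y,x_2,\dots,x_d$ strictly separates $x_0$ from $x_1$.

In both cases $d$ points of $S$ span a hyperplane with points of $S$ on both sides. Their barycenter is interior to the convex hull of $S$, because a supporting hyperplane through it would contain all $d$ points. These points thus form a sample for which $\ml$ exists in $\mathcal N$ and $v^\top V_nv=0$ for some $v\ne0$.

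For this sample let $\psi(x):=(v\cdot(x-\bar X))^2$. The point $(\bar X,P_{\ml}\psi)$ is the mean of a law with support $\{(x,\psi(x)):x\in S\}$, so it lies in the relative interior of the convex hull of this set. The hull contains $(\bar X,0)$, hence also $(\bar X,s)$ for some $s>P_{\ml}\psi$. This shows that $R>1$.

\emph{Step 2: the criterion.} For $\gamma\ne0,1$ and $t=\alpha-\theta$,
\begin{equation}\label{AB}
M_n(\theta,\alpha)=\frac{A-1}{\gamma-1}-\frac{B-1}{\gamma},
\end{equation}
where $A=P_\theta\,e^{(\gamma-1)U}$ and $B=P_n\,e^{\gamma U}$ satisfy
\[
\log A=(\gamma-1)\Lambda(t)+\Lambda((1-\gamma)t),\qquad
\log B=\gamma\Lambda(t)+\Lambda_{P_n}(-\gamma t).
\]
Also $\phi(\theta,\alpha)=(A-1)/(\gamma(\gamma-1))$. Near the diagonal these quantities are finite and smooth, and
\begin{equation}\label{grad}
M_n(\theta,\theta+t)=t\cdot(\bar X-\mu(\theta))+O(|t|^2).
\end{equation}

\emph{Step 3: (a) implies (b).} Theorem \ref{thA} covers $0\le\gamma\le1$. Let $\gamma=-\beta<0$, so that (a) means $R\le\rho:=(1+\beta)/\beta$. Take $\theta=\ml$ and $\alpha\in\mathcal F_\theta$. Then $P_n\in\mathcal Q_\theta$, and Lemma \ref{comp} gives
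\[
\rho\log B=-(1+\beta)\Lambda(t)+\rho\Lambda_{P_n}(\beta t)\le-(1+\beta)\Lambda(t)+\Lambda((1+\beta)t)=\log A .
\]
Since $\rho>1$, it follows that $B-1\le A^{1/\rho}-1\le(A-1)/\rho$. By (\ref{AB}),
\[
M_n(\ml,\alpha)=\frac{B-1}{\beta}-\frac{A-1}{1+\beta}\le0 .
\]
So $D_n(\ml)=0$, and (\ref{grad}) shows that $D_n(\theta)>0$ for $\theta\neq\ml$. This proves (b), which clearly implies (c) and (d).

\emph{Step 4: if (a) fails, so do (c) and (d).} Let $V:=V(\ml)$ and
\[
H:=(\gamma-1)V-\gamma V_n .
\]
There is a sample for which $v^\top Hv>0$ for some $v$. For $\gamma>1$ it is the sample of Step 1. For $\gamma=-\beta<-1/(R-1)$ we have $R>(1+\beta)/\beta$ and $H=\beta V_n-(1+\beta)V$. We then take $Q$ and $v$ with a variance ratio above $(1+\beta)/\beta$, and approximate the weights of $Q$ by rationals.

Normalize $v$ so that $v^\top Vv=1$, and put $\eta:=v^\top Hv>0$. Expanding (\ref{AB}) gives, uniformly for bounded $y$ and $z$,
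\[
\eps^{-2}M_n(\ml+\eps y,\ml+\eps z)\longrightarrow
\Gamma(y,z):=-(z-y)^\top Vy+\tfrac12(z-y)^\top H(z-y).
\]
As $\Gamma(0,v)=\eta/2>0$, statement (d) fails.

The function $r\mapsto\Gamma(sv,rv)=-(r-s)s+\eta(r-s)^2/2$ is convex. So for small $s>0$ its maximum on $[0,1]$ is
\[
\max\{(1+\eta/2)s^2,\ -s(1-s)+\eta(1-s)^2/2\}<\eta/2 .
\]
Fix such an $s$, and a bounded open convex neighborhood $K$ of the segment $[0,v]$, so thin that $\sup_{z\in K}\Gamma(sv,z)<\eta/2$. For small $\eps$ the set $\Theta=\ml+\eps K$ is as in (c), and on it
\[
D_n(\ml+\eps sv)<M_n(\ml,\ml+\eps v)\le D_n(\ml).
\]
Hence (c) fails.
\end{proof}

In the usual models $R$ is explicit.

\begin{corollary}
The set of indices $\gamma$ described in Theorem \ref{thB} is
\begin{enumerate}
\item[(i)] $[0,1]$ if $S$ is unbounded or $\lambda$ has no atom, as in the normal, gamma, beta, Poisson and geometric families;
\item[(ii)] $[-1/(N-1),1]$ if one observation consists of independent multinomial vectors, with free cell probabilities and $N\ge2$ trials in all. This covers the binomial family with $N$ trials, and the model of complete independence in an $N$-way contingency table.
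\end{enumerate}
\end{corollary}

\begin{proof}
(i) We show that $R=\infty$. Let $S$ be unbounded, and fix $\theta$ and a small $\delta>0$. For $x\in S$ with $|x|$ large, some $Q\in\mathcal Q_\theta$ gives mass at least $\delta/|x|$ to $x$, since the remaining mass only needs a mean within $O(\delta)$ of $\mu(\theta)$. The trace of $V_Q$ then tends to infinity with $|x|$.

Now let $S$ be bounded and suppose $R<\infty$. Take $x^*\in S$ of maximal norm, and $Q\in\mathcal Q_\theta$ with $Q(\{x^*\})>0$. Lemma \ref{comp} with $t=sx^*$ gives
\[
Q(\{x^*\})^R\le\int e^{Rs\,x^*\cdot(x-x^*)}\,dP_\theta(x).
\]
As $s\to\infty$ the right side tends to $P_\theta(\{x^*\})$. So $\lambda$ has an atom.

(ii) We show that $R=N$. Let the $j$-th vector have $N_j$ trials. A linear statistic has the form $\sum_jN_jY_j$, where $Y_j$ is the average of some cell scores over these trials. Let $\sigma_j^2$ be the variance of the score of one trial under $P_\theta$. For $Q\in\mathcal Q_\theta$, Jensen's inequality gives $\mathrm{Var}_QY_j\le\sigma_j^2$. Hence
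\[
\mathrm{Var}_Q\sum_jN_jY_j\le\Big(\sum_jN_j\sigma_j\Big)^2\le N\sum_jN_j\sigma_j^2=N\,\mathrm{Var}_{P_\theta}\sum_jN_jY_j .
\]
For equality, let $Q$ put all the trials in the first cells of their vectors with probability $1/2$, and otherwise spread them uniformly over the other cells. The total count in the first cells has variance $N^2/4$ under $Q$, and $N/4$ under the $P_\theta$ with the same mean.
\end{proof}

For instance, under independence in a two-way table the range is $-1\le\gamma\le1$. Neyman's $\chi^2$ thus gives the MLE there, although it does not for a normal mean.

\begin{remark}
When (a) fails, Theorem \ref{thB} gives a sample with $D_n(\ml)>0$ on $\mathcal N$, and a smaller parameter set on which $\ml$ is not a minimizer. We do not claim that the minimizer moves on $\mathcal N$ itself in every such family. The counterexamples of Section 2 and Theorem \ref{thA} do use the whole of $\mathcal N$.
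\end{remark}

\section{Minimum divergence estimators in other models}

The exact coincidence is not peculiar to exponential families. Let $0<\kappa\le1$, let $\pi_1,\dots,\pi_k$ be positive probability densities, and consider
\begin{equation}\label{am}
p_\theta\propto\Big(\sum_{j=1}^k\theta_j\pi_j^\kappa\Big)^{1/\kappa},\qquad \theta_j>0,\quad\sum_j\theta_j=1 .
\end{equation}
These are $\alpha$-families in the sense of Amari \cite{AN}. For $\kappa=1$ they are the mixtures with known components.

\begin{theorem}\label{thC}
Assume that, for some constant $c$ and all $x>0$,
\begin{equation}\label{Lk}
\varphi'(x)\le c\,\frac{1-x^{-\kappa}}{\kappa}\le\varphi^{\#}(x).
\end{equation}
In the model (\ref{am}), for every sample whose likelihood attains its maximum, the minimizers of $D_n$ are exactly the maximizers of the likelihood. This applies to $\varphi_\gamma$ for $-\kappa\le\gamma\le1-\kappa$.
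\end{theorem}

\begin{proof}
The ratio $L:=p_\alpha/p_\theta$ is bounded away from $0$ and $\infty$, so $\mathcal F_\theta=\Theta$. At $\theta$, the derivative of the log-likelihood in the direction $\alpha-\theta$ is a positive multiple of $P_nL^\kappa-P_\theta L^\kappa$.

Suppose that $\theta$ is stationary, so that this difference vanishes for all $\alpha$. Then Jensen's inequality gives
\[
\kappa P_n\log L\le\log P_nL^\kappa=\log P_\theta L^\kappa\le0,
\]
and $\theta$ maximizes the likelihood. Moreover (\ref{Lk}) gives $M_n(\theta,\alpha)\le(c/\kappa)(P_nL^\kappa-P_\theta L^\kappa)=0$, so $D_n(\theta)=0$.

Suppose that $\theta$ is not stationary. As in (\ref{chain}), condition (\ref{Lk}) implies that $c>0$ and that $f(u)$ and $g(u)$ are both $cu+O(u^2)$ near $0$. When $\alpha\to\theta$ we have $U=O(|\alpha-\theta|)$ uniformly in $x$, and $P_\theta U=P_\theta(e^{-U}-1+U)=O(|\alpha-\theta|^2)$. Hence
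\[
M_n(\theta,\alpha)=c\,P_n\log L+O(|\alpha-\theta|^2).
\]
This is positive for a small step in a direction of ascent, so $D_n(\theta)>0$.

Finally, the monotonicity of $(x^r-1)/r$ in $r$ shows that $\varphi_\gamma$ satisfies (\ref{Lk}) when $\gamma-1\le-\kappa\le\gamma$.
\end{proof}

\end{document}
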